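# Bounding the Gaussian rank of a graph by sums of highly connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian rank of a graph is the least sample size for which the maximum likelihood estimator in the associated graphical Gaussian model exists for all data in general position. Ben-David placed it between the subgraph connectivity number plus one and the degeneracy plus one. We sharpen both inequalities. Our two bounds ask for a subgraph that can be assembled from $k$-connected graphs by gluing them and deleting shared edges. They differ in which gluings are allowed. On explicit families, each gains a factor tending to two, and the gain in the upper bound is already achieved by a relaxation computable in polynomial time. The two bounds coincide for every graph of degeneracy at most three.

## 1 Introduction

How many observations does a graphical Gaussian model need for the maximum likelihood estimator (MLE) to exist? The question goes back to Dempster [9], and Ben-David [3] separates it into two problems. If existence is required with probability one, the answer is the *maximum likelihood threshold* of the graph $G$. If existence is required for all data in general position, the answer is the *Gaussian rank* $\mathrm r(G)$. We study the second number. The relevant earlier results are these.

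- **(R1)** $\omega(G)\le \mathrm r(G)\le \mathrm{tw}(G)+1$, where $\omega$ is the clique number and $\mathrm{tw}$ the treewidth [6, 3].
- **(R2)** $\kappa^*(G)+1\le \mathrm r(G)\le\delta^*(G)+1$, where $\kappa^*$ is the subgraph connectivity number and $\delta^*$ the degeneracy [3].
- **(R3)** The maximum likelihood threshold has been bounded using algebraic geometry and rigidity theory [18, 11, 5, 4]. The upper bound by the generic completion rank does not apply to $\mathrm r(G)$. The lower bound by globally rigid subgraphs [4] never exceeds $\kappa^*(G)+1$.
- **(R4)** The bounds in (R2) extend to pseudo-likelihood estimators for data in general position [16].

To our knowledge, (R2) remains the best published pair of general bounds. Its weak point is the treatment of small separators. The lower bound stops at them, and the upper bound does not see them. We account for them through one operation.

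Let $H_1,H_2$ be graphs, let $S=V(H_1)\cap V(H_2)$, and let $F\subseteq E(H_1)\cap E(H_2)$. We call $(H_1\cup H_2)-F$ a *sum* of $H_1$ and $H_2$. Its *order* is $|S|$, and it *cancels* $F$. The set $S$ need not be a clique.

Let $\eta(H)$ be the largest $k$ such that the ends of every edge of $H$ are joined by $k$ internally disjoint paths, counting the edge itself. Put $\eta(H)=0$ if $H$ has no edges. For $k\ge1$ define three kinds of classes.

- $\mathcal U_k$ is generated from the $k$-connected graphs by sums of order less than $k$ whose result $H$ has $\eta(H)\ge k$.
- For $1\le s\le\lceil k/2\rceil$, $\mathcal B_{k,s}$ is generated from the $k$-connected graphs with at least $k+2s$ vertices by arbitrary sums of order at most $s$.
- $\mathcal L_k$ is generated from all $k$-connected graphs and the members of all $\mathcal B_{k,s}$ by sums of order at most $k$ that cancel a matching.

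Let $\kappa^-(G)$ and $\kappa^+(G)$ be the largest $k$ for which $G$ has a subgraph in $\mathcal L_k$ and in $\mathcal U_k$ respectively, or $0$ if there is none. Let $\eta^*(G)$ be the maximum of $\eta$ over the subgraphs of $G$.

**Theorem 1.1.** *For every graph $G$,*
$$\kappa^*(G)+1\le\kappa^-(G)+1\le \mathrm r(G)\le\kappa^+(G)+1\le\eta^*(G)+1\le\delta^*(G)+1 .$$

The theorem has the following consequences.

- **(a)** Any $\eta^*(G)+1$ observations in general position suffice, and $\eta^*$ is computable in polynomial time. There are graphs for which this lowers the upper bound in (R2) from at least $2k$ to at most $k+1$.
- **(b)** There are graphs with $\mathrm r(G)=\kappa^-(G)+1=2m+1$ for which the lower bound in (R2) is at most $m+3$.
- **(c)** The models for which three observations in general position always suffice are characterized, and can be recognized in polynomial time.
- **(d)** The Gaussian rank is determined exactly, in polynomial time, whenever $\delta^*(G)\le3$. This covers all triangle-free planar graphs and all subgraphs of three-dimensional grids.

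The theorem is not a formula for $\mathrm r(G)$ in general, and we do not claim that $\kappa^-$ or $\kappa^+$ is computable in polynomial time. We show that computing $\mathrm r(G)$ is NP-hard.

As in [3], the lower bound starts from the orthogonal representations of Lovász, Saks and Schrijver [12, 13]. Their Gram matrices, studied further in [2, 8], have nullity $k$ and exist only for $k$-connected graphs. Ours may have larger nullity. The idea of adding two such matrices so that shared edges disappear comes from rigidity theory. Connelly [7] and Ratmanski [15] use it for frameworks sharing, in our notation, at least $k$ vertices. It also underlies the 2-sums of generic rigidity circuits (see [10, §2.4.2]). Lemma 4.1 is a general-position form of a fact familiar for generic frameworks. The main new step is Lemma 4.3, which allows arbitrary sets of edges to be cancelled, repeatedly, across small separators.

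Section 2 fixes notation. Section 3 describes the Gaussian rank by certificates. Section 4 proves Theorem 1.1, and Section 5 gives the applications and the limits of the result.

## 2 Preliminaries

### 2.1 Graphs

Graphs are finite and simple. A *separation* $(A,S,B)$ is a partition of the vertex set with $A,B$ nonempty and no edge between $A$ and $B$. A graph is *$k$-connected* if it has more than $k$ vertices and no separation with $|S|<k$.

### 2.2 Graph parameters

The numbers $\kappa^*(G)$ and $\delta^*(G)$ are the largest connectivity and the largest minimum degree of a subgraph of $G$.

**Lemma 2.1.** *We have $\kappa^*\le\kappa^-$ and $\kappa^+\le\eta^*\le\delta^*$. Moreover $\eta^*$ is computable in polynomial time.*

*Proof.* The first inequality holds by definition. By Menger's theorem a $k$-connected graph has $\eta\ge k$, and hence so does every member of $\mathcal U_k$. If $\eta(H)\ge k\ge1$, then every non-isolated vertex of $H$ has degree at least $k$.

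To test whether $\eta^*(G)\ge k$, repeatedly delete an edge whose ends are joined by fewer than $k$ internally disjoint paths. No edge of a subgraph with $\eta\ge k$ is ever deleted. So $\eta^*(G)\ge k$ exactly when some edge survives. ∎

### 2.3 Matrices

Vectors and matrices are indexed by vertices, and are extended by zeros when the index set is enlarged. The *graph* $\mathcal G(\Omega)$ of a symmetric matrix $\Omega$ has as vertices the indices of the nonzero rows. Its edges are the pairs $v\ne w$ with $\Omega_{vw}\ne0$. For a set $F$ of pairs, $\Omega[F]$ is the vector $(\Omega_{vw}:vw\in F)$.

If $\Omega\succeq0$ is the Gram matrix of vectors $u_v$, its range consists of the vectors $(y^\top u_v)_v$.

### 2.4 The maximum likelihood problem

Let $G$ have $p$ vertices, and let $Z_G$ be the space of symmetric matrices vanishing on the non-edges of $G$. A matrix $M\succeq0$ of rank $k$ is *in general position* if all its $k\times k$ principal submatrices are nonsingular. By [3, Proposition 3.1], $\mathrm r(G)$ is the least $k\ge1$ with the following property.

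> $(\star_k)$ Every $M\succeq0$ of rank $k$ in general position agrees with a positive definite matrix on the diagonal and on the edges of $G$.

## 3 Certificates for the Gaussian rank

### 3.1 A dual description

A *$k$-certificate* is a nonzero matrix $\Omega\succeq0$ such that every nonzero vector in its range has more than $k$ nonzero entries. The next statement is the usual duality for the MLE (compare [4, Lemma 3.9] and [16, Lemma 2]) with the data eliminated.

**Proposition 3.1.** *For $k\ge1$, we have $\mathrm r(G)>k$ if and only if there is a $k$-certificate $\Omega$ with $\mathcal G(\Omega)\subseteq G$.*

*Proof.* Both sides fail for $k\ge p$, so let $k<p$. A $k$-certificate is also a $k'$-certificate for every $k'\le k$. It therefore suffices to show that $(\star_k)$ fails exactly when $Z_G$ contains a $k$-certificate.

Suppose $M$ violates $(\star_k)$. Then the affine space $M+Z_G^\perp$ misses the open cone of positive definite matrices. A separating hyperplane gives a nonzero $\Omega\succeq0$ in $Z_G$ with $\operatorname{tr}(M\Omega)\le0$, and so $M\Omega=0$. By general position, no nonzero vector of $\ker M$ has at most $k$ nonzero entries. Hence $\Omega$ is a $k$-certificate.

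Conversely, let $\Omega\in Z_G$ be a $k$-certificate, and let the rows of $Q$ be a basis of $\ker\Omega$. Then $\ker Q=\operatorname{Range}\Omega$, so any $k$ columns of $Q$ are independent. The same holds for $RQ$ when $R$ is a generic matrix with $k$ rows. Thus $M=(RQ)^\top RQ$ has rank $k$ and is in general position. Any $P$ agreeing with $M$ on the diagonal and on the edges has $\operatorname{tr}(P\Omega)=\operatorname{tr}(M\Omega)=0$. So $P$ is not positive definite. ∎

### 3.2 Two basic properties

**Lemma 3.1.** *If $\Omega$ is a $k$-certificate, a vector of $\ker\Omega$ can be prescribed arbitrarily on any set $T$ of at most $k$ vertices.*

*Proof.* Otherwise some nonzero vector supported in $T$ is orthogonal to $\ker\Omega$, and so lies in $\operatorname{Range}\Omega$. ∎

The second property is the standard splitting of a sparse semidefinite matrix (see [1]).

**Lemma 3.2.** *Let $\Omega\succeq0$, and let $A,B$ be disjoint sets with $\Omega_{ab}=0$ for $a\in A$, $b\in B$. Then $\Omega=\Omega_1+\Omega_2$, where $\Omega_i\succeq0$ and $\operatorname{Range}\Omega_i\subseteq\operatorname{Range}\Omega$, the rows of $\Omega_1$ indexed by $B$ vanish, and the rows of $\Omega_2$ indexed by $A$ vanish.*

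*Proof.* Let $\Omega$ be the Gram matrix of vectors $u_v$. Let $\pi$ be the orthogonal projection onto the span of $\{u_a:a\in A\}$. Take the Gram matrices of the vectors $\pi u_v$ and of the vectors $u_v-\pi u_v$. ∎

## 4 The proof of Theorem 1.1

By Lemma 2.1, only the two inequalities involving $\mathrm r(G)$ remain.

### 4.1 The upper bound: $\mathrm r(G)\le\kappa^+(G)+1$

**Lemma 4.1.** *If $\Omega$ is a $k$-certificate, then $H=\mathcal G(\Omega)$ has more than $k$ vertices and $\eta(H)\ge k$.*

*Proof.* A nonzero column of $\Omega$ has more than $k$ nonzero entries. So $H$ has more than $k$ vertices and at least one edge.

Suppose the ends of an edge $vw$ are joined by fewer than $k$ internally disjoint paths. By Menger's theorem, some set $Z$ of at most $k-2$ other vertices separates $v$ from $w$ in $H-vw$. Let $X$ be the component of $H-vw-Z$ containing $v$.

By Lemma 3.1 there is $f\in\ker\Omega$ with $f_v=1$ that vanishes on $Z\cup\{w\}$. Let $y$ equal $f$ on $X$ and zero elsewhere. Every neighbour of a vertex of $X$ lies in $X\cup Z\cup\{w\}$, where $y$ and $f$ agree. Therefore:

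- $(\Omega y)_i=(\Omega f)_i=0$ for $i\in X$;
- $(\Omega y)_i=0$ for $i\notin X\cup Z\cup\{w\}$;
- $(\Omega y)_w=\Omega_{wv}\ne0$, since $v$ is the only neighbour of $w$ in $X$.

So $\Omega y$ is nonzero and supported in $Z\cup\{w\}$, a contradiction. ∎

*Proof of the upper bound.* By Proposition 3.1, it suffices to show that $H=\mathcal G(\Omega)$ lies in $\mathcal U_k$ for every $k$-certificate $\Omega$. We use induction on $|V(H)|$.

If $H$ is $k$-connected we are done. Otherwise take a separation $(A,S,B)$ with $|S|<k$ and apply Lemma 3.2. The matrix $\Omega_1$ agrees with $\Omega$ on the rows in $A$, and $\Omega_2$ agrees with $\Omega$ on the rows in $B$. So both are nonzero, and both are $k$-certificates. Their graphs $H_1,H_2$ have vertex sets within $A\cup S$ and $B\cup S$, and lie in $\mathcal U_k$ by induction.

Diagonal entries are nonnegative, so $V(H)=V(H_1)\cup V(H_2)$. Every edge of $H$ lies in $H_1$ or $H_2$, and a pair that is an edge of exactly one of them is an edge of $H$. Thus $H$ is a sum of $H_1$ and $H_2$ of order less than $k$. Lemma 4.1 now gives $H\in\mathcal U_k$. ∎

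**Remark 4.1.** Lemmas 3.1 and 4.1 use the symmetry of $\Omega$ but not its semidefiniteness. By the criterion in [16, Lemma 1], $\eta^*(G)+1$ observations in general position therefore also suffice for the pseudo-likelihood estimators in (R4).

### 4.2 The lower bound: $\kappa^-(G)+1\le\mathrm r(G)$

Call $H$ *$k$-realizable* if $H=\mathcal G(\Omega)$ for some $k$-certificate $\Omega$. We must show that every member of $\mathcal L_k$ is $k$-realizable. To cancel many edges at once, we need certificates whose entries on small sets can be prescribed almost arbitrarily. We also need this freedom to survive a sum.

Call a random vector *full* if its law has the same null sets as Lebesgue measure. The empty vector counts as full. Fubini's theorem gives two facts.

- **(F1)** If $(\xi,\zeta)$ is full, then $\xi$ is full, and $\zeta$ is conditionally full given $\xi=a$ for almost every $a$.
- **(F2)** If $\xi$ is full, and $\zeta$ is almost surely conditionally full given a random element that determines $\xi$, then $(\xi,\zeta)$ is full.

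A graph $H$ is *$(k,g)$-flexible* if there is a random matrix $\Omega$ such that:

1. almost surely $\Omega$ is a $k$-certificate with $\mathcal G(\Omega)=H$;
2. $\Omega[E(H[X])]$ is full for every $X\subseteq V(H)$ with $|X|\le g$.

We use the following form of the theorem on orthogonal representations.

**Theorem 4.1** (Lovász, Saks and Schrijver [12, 13]). *Let $H$ be $k$-connected with $n$ vertices, and put $d=n-k$. Given an ordering of $V(H)$, choose vectors $u_v\in\mathbb R^d$ in that order. Take each $u_v$ uniformly among the unit vectors orthogonal to the vectors of the earlier non-neighbours of $v$. Then almost surely any $d$ of the vectors are independent. Moreover, the laws obtained from any two orderings have the same null sets.*

**Lemma 4.2.** *A $k$-connected graph $H$ with $n$ vertices is $(k,n-k)$-flexible.*

*Proof.* Multiply the vectors of Theorem 4.1 by independent standard normal scalars, and let $\Omega$ be their Gram matrix. Almost surely, each nonzero $y\in\mathbb R^d$ is orthogonal to at most $d-1$ of the vectors. So $\Omega$ is a $k$-certificate, and its graph is a spanning subgraph of $H$.

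Let $|X|\le d$. Changing the ordering does not change null sets, so we may assume that $X$ comes first. Fix $v\in X$ and condition on the earlier vectors, which are independent. The new vector has a positive density on the subspace $L$ orthogonal to the vectors of the earlier non-neighbours. By independence, its inner products with the vectors of the earlier neighbours define a surjective linear map on $L$. These inner products are therefore conditionally full. Repeated use of (F2) gives condition 2.

If $d\ge2$, condition 2 shows that each edge entry is almost surely nonzero. If $d=1$, this holds because the vectors are nonzero scalars. Hence $\mathcal G(\Omega)=H$ almost surely. ∎

**Lemma 4.3.** *Let $1\le s\le\lceil k/2\rceil$. Every sum of order at most $s$ of two $(k,2s)$-flexible graphs is $(k,2s)$-flexible.*

*Proof.* Write $H=(H_1\cup H_2)-F$, $V_i=V(H_i)$ and $S=V_1\cap V_2$. Let $\mu_i$ be a law showing that $H_i$ is flexible. All edges of $F$ lie within $S$, so the entries on $F$ are full under each $\mu_i$. Let $\mu_i^a$ be the conditional law given that these entries equal $a$.

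Draw a standard normal vector $\xi\in\mathbb R^F$. Given $\xi$, draw $\Omega_1\sim\mu_1^{\xi}$ and $\Omega_2\sim\mu_2^{-\xi}$ independently. The law of $\Omega_i$ has the same null sets as $\mu_i$. So almost surely $\Omega_i$ is a $k$-certificate with graph $H_i$.

Put $\Omega=\Omega_1+\Omega_2$. It has positive diagonal on $V_1\cup V_2$, and $\Omega[F]=0$. Hence $\mathcal G(\Omega)$ is a spanning subgraph of $H$.

*The matrix $\Omega$ is a $k$-certificate.* A nonzero vector in its range has the form $x_1+x_2$ with $x_i\in\operatorname{Range}\Omega_i$. If one summand is zero, the other has more than $k$ nonzero entries. Otherwise each $x_i$ has at least $k+1-s$ nonzero entries in $V_i\setminus S$, where the other summand vanishes. The sum then has at least $2(k+1-s)\ge k+1$ nonzero entries.

*Condition 2 holds.* Let $|X|\le2s$. The sets $X\setminus V_1$ and $X\setminus V_2$ are disjoint, so by symmetry we may assume $|X\setminus V_1|\le s$. Then
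$$X'=S\cup(X\setminus V_1)$$
is a subset of $V_2$ that contains $X\cap V_2$ and has at most $2s$ elements.

Split $E(H[X])$ into the set $E_2$ of edges belonging to $H_2$ and the set $E_1$ of remaining edges. The vector $\Omega[E_1]=\Omega_1[E_1]$ is full, because $E_1\subseteq E(H_1[X\cap V_1])$.

The sets $F$ and $E_2$ are disjoint subsets of $E(H_2[X'])$. By (F1), the entries on $E_2$ are full under $\mu_2^a$ for almost every $a$. Given $\Omega_1$, the matrix $\Omega_2$ has law $\mu_2^{-\Omega_1[F]}$. Hence $\Omega_2[E_2]$ is almost surely conditionally full given $\Omega_1$, and so is its translate $\Omega[E_2]$. By (F2), $\Omega[E_1\cup E_2]$ is full.

Finally, condition 2 for $|X|=2$ shows that almost surely no edge entry vanishes. So $\mathcal G(\Omega)=H$. ∎

When only a matching is cancelled, the summands may be small and the order may be as large as $k$.

**Lemma 4.4.** *A sum of order at most $k$ of two $k$-realizable graphs that cancels a matching is $k$-realizable.*

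*Proof.* Keep the notation $H,H_i,V_i,S,F$. Let $\Omega_i$ be a $k$-certificate with graph $H_i$.

Give the ends of the $j$th edge of $F$ the weights $j$ and $-j$. Give the other vertices distinct integer weights larger than $|F|$. The weights $a_v$ are then distinct, and $a_v+a_w=0$ exactly when $vw\in F$. Since $F$ is a matching, there are nonzero numbers $c_v$ with
$$c_vc_w(\Omega_2)_{vw}=-(\Omega_1)_{vw}\qquad(vw\in F).$$
Put $D_t=\operatorname{diag}(c_vt^{a_v})$ and
$$\Omega(t)=\Omega_1+D_t\Omega_2D_t .$$
For all large $t$, the graph of $\Omega(t)$ is $H$. We claim that $\Omega(t)$ is also a $k$-certificate for all large $t$.

Suppose not. Then there are a fixed set $T$ with $|T|\le k$ and a sequence $t\to\infty$ along which
$$0\ne x^t+D_ty^t\ \text{ is supported in }T,\qquad x^t\in\operatorname{Range}\Omega_1,\quad y^t\in\operatorname{Range}\Omega_2 .$$
Both $x^t$ and $y^t$ are supported in $S\cup T$. Since $\Omega_2$ is a $k$-certificate, $x^t\ne0$. After normalizing and passing to a subsequence, $x^t$ converges to a nonzero $x\in\operatorname{Range}\Omega_1$.

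Let $Y$ be the space of vectors of $\operatorname{Range}\Omega_2$ supported in $S\cup T$. A vector of $Y$ that vanishes on $T\setminus V_1$ is supported in $S$, and so is zero. Thus $\dim Y\le|T\setminus V_1|$. Let $W$ be the projection of $Y$ to $\mathbb R^{S\setminus T}$. The restriction of $x^t$ to $S\setminus T$ lies in $D_tW$.

Order $S\setminus T$ by decreasing weight, take a basis of $W$ in echelon form, and let $\Delta$ be its set of pivots. Apply $D_t$ to a basis vector and divide by the pivot entry. The result converges to the corresponding coordinate vector. Hence $D_tW$ converges to $\mathbb R^\Delta$.

It follows that $x$ is supported in $(T\cap V_1)\cup\Delta$. This set has at most $|T\cap V_1|+|T\setminus V_1|\le k$ elements, a contradiction. ∎

*Proof of the lower bound.* By Lemma 4.2, every $k$-connected graph is $k$-realizable, and those with at least $k+2s$ vertices are $(k,2s)$-flexible. By Lemma 4.3, every member of $\mathcal B_{k,s}$ is $(k,2s)$-flexible, and hence $k$-realizable. By Lemma 4.4, every member of $\mathcal L_k$ is $k$-realizable. Proposition 3.1 completes the proof of Theorem 1.1. ∎

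## 5 Some applications of Theorem 1.1

### 5.1 Gaussian ranks of graphs of degeneracy at most three

**Proposition 5.1.** *Given $G$ and $k\ge1$, one can in polynomial time either conclude that $\mathrm r(G)\le k$, or find a subgraph of $G$ built from $k$-connected graphs by sums of order less than $k$.*

*Proof.* Keep a list of graphs called *pieces*, starting with $G$ alone. Apply the first applicable rule below until none applies.

1. Discard a piece with at most $k$ vertices.
2. If a piece $P$ has a separation $(A,S,B)$ with $|S|<k$, replace it by $P[A\cup S]$ and $P[B\cup S]$, making $S$ a clique in both.
3. If a non-edge of $G$ is an edge of exactly one piece, delete it from that piece.

Consider $\sum_P(|V(P)|-k+1)^2$, taken over the pieces with more than $k$ vertices. Rule 2 strictly decreases it, so there are at most $p^2$ splits. Each split adds $O(p^2)$ edges to the list. The running time is therefore polynomial.

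Suppose $\mathrm r(G)>k$, and let $\Omega\in Z_G$ be a $k$-certificate. At every stage we can write $\Omega=\sum_P\Omega_P$, with $\Omega_P\succeq0$, $\operatorname{Range}\Omega_P\subseteq\operatorname{Range}\Omega$ and $\mathcal G(\Omega_P)\subseteq P$. Indeed, in rule 1 the matrix $\Omega_P$ must be zero. In rule 2 we use Lemma 3.2. In rule 3 the corresponding entry of $\Omega_P$ must be zero. So an empty final list proves $\mathrm r(G)\le k$.

Suppose the final list is nonempty. Its pieces are $k$-connected. The splits arrange them as the leaves of a binary tree in which the two branches at each node share fewer than $k$ vertices. Form sums from the leaves to the root. Cancel each non-edge of $G$ that occurs in a piece at the lowest common ancestor of the pieces containing it. By rule 3 there are at least two such pieces, so the pair is an edge of both summands at that node. The result is a subgraph of $G$. ∎

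**Corollary 5.1.** *Let $k\le3$. Then $\mathrm r(G)\le k$ if and only if no subgraph of $G$ is built from $k$-connected graphs by sums of order less than $k$. This can be decided in polynomial time. If $\eta^*(G)\le3$, and in particular if $\delta^*(G)\le3$, then*
$$\mathrm r(G)=\kappa^-(G)+1=\kappa^+(G)+1,$$
*and this number can be computed in polynomial time.*

*Proof.* A sum of order at most two cancels at most one edge. So every graph built as described lies in $\mathcal L_k$, and in particular $\mathcal U_k\subseteq\mathcal L_k$. Apply Theorem 1.1 and Proposition 5.1. ∎

**Example 5.1.** Glue two copies of $K_4$ along an edge and delete that edge. The result has $\mathrm r=4$. A connected cubic graph with an edge cut of size two has $\eta^*=2$, and so $\mathrm r=3$. Both graphs have $\kappa^*=2$ and $\delta^*=3$, so (R2) does not distinguish them.

### 5.2 Each bound gains a factor of two

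**Proposition 5.2.** *For every $m\ge1$ there is a graph $G$ with $\kappa^*(G)\le m+2$ and $\mathrm r(G)=\kappa^-(G)+1=2m+1$.*

*Proof.* Take three cliques $A,S,B$ of size $m$, with perfect matchings between $A$ and $S$ and between $S$ and $B$. This graph is $m$-connected. Add an independent set $X$ of size $m$, joined to all $3m$ vertices. The resulting graph $H$ is $2m$-connected and has $4m$ vertices.

Let $G$ be the sum of two copies of $H$ along $S$ that cancels all edges within $S$. Then $G\in\mathcal B_{2m,m}$. Deleting first the copies of $A$ and $B$, and then those of $X$, shows $\delta^*(G)\le2m$. Theorem 1.1 gives $\mathrm r(G)=\kappa^-(G)+1=2m+1$.

Suppose $G$ has an $(m+3)$-connected subgraph. Since $|S|=m$, it lies within one copy of $H$. There the vertices of $S$ have only $m+2$ remaining neighbours, so the subgraph avoids $S$. Since $|X|=m$, it lies within $X\cup A$ or $X\cup B$. There the vertices of $X$ have degree $m$, so it avoids $X$. Only $m$ vertices remain, a contradiction. ∎

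**Proposition 5.3.** *For every $k\ge2$ there is a graph $G$ with $\delta^*(G)\ge2k-1$ and $\eta^*(G)\le k$.*

*Proof.* Define a graph $P$ on $\{1,\dots,2k(k+1)\}$. Join two numbers if they differ by less than $k$. Also join each $j>2k$ to the number in $\{1,\dots,2k\}$ congruent to it modulo $2k$. Every vertex has at most $k$ smaller neighbours.

The $k-1$ largest numbers form a clique $S$. Every vertex outside $S$ has degree at least $2k-1$, and every vertex of $S$ has at least two neighbours outside $S$. Let $P'$ be $P$ without the edges within $S$.

Take any set $W$ of at least $k-1$ isolated vertices. For each $(k-1)$-subset of $W$, attach $k$ copies of $P'$ by identifying $S$ with that subset. The resulting graph $G$ has minimum degree at least $2k-1$.

Let $H\subseteq G$ have an edge in some copy of $P'$. Among the edges $ij$ of $H$ in that copy, with $i<j$, choose one with $j$ largest. Then $i\notin S$. Follow any other $i$–$j$ path of $H$ from $i$ until it first meets $S\cup\{j\}$. This segment stays in the copy and uses no number larger than $j$.

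If the segment ends at $j$, its previous vertex is a smaller neighbour of $j$ other than $i$. Otherwise it ends at a vertex of $S$ smaller than $j$. In that case $j\in S$, so this vertex is again a smaller neighbour of $j$ in $P$.

Thus every such path has an interior vertex in a fixed set of at most $k-1$ vertices. Hence $\eta(H)\le k$. ∎

For $k\ge3$, making the attachment sets into cliques turns all of $W$ into a clique. So for large $W$, completing these separators and applying the clique-sum rule of [3] does not give this bound.

### 5.3 On the limits of the bounds

An *orthogonal representation* of a graph in $\mathbb R^m$ assigns nonzero vectors to the vertices so that non-adjacent vertices receive orthogonal vectors.

**Proposition 5.4.** *Let $H$ have $s\ge1$ vertices, and let $t\ge s$ and $m\ge2$. Form $G$ by joining every vertex of $H$ to every vertex of $m$ disjoint cliques $C_1,\dots,C_m$ of size $t$. Then $\delta^*(G)+1=s+t$. Moreover, $\mathrm r(G)=s+t$ if and only if $H$ has an orthogonal representation in $\mathbb R^m$.*

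*Proof.* Put $k=s+t-1$. The graph $G$ has minimum degree $k$, and deleting the cliques first shows $\delta^*(G)=k$.

Given an orthogonal representation of $H$, rotate it so that no coordinate of any vector vanishes. Assign the $i$th coordinate vector to every vertex of $C_i$. A vector $y$ with exactly one nonzero coordinate has nonzero inner product with $s+t$ of the assigned vectors. Any other nonzero $y$ does so with at least $2t$ of them. So the Gram matrix is a $k$-certificate in $Z_G$.

Conversely, let a $k$-certificate in $Z_G$ be the Gram matrix of vectors $u_v$ spanning a space $U$. Let $U_i$ be the span of the vectors of $C_i$. For nonzero $y\in U_i$, the vector $(y^\top u_v)_v$ is supported in the $(k+1)$-set $C_i\cup V(H)$, and so has no zero entry there. Hence $\dim U_i\le1$.

A vector of $U$ orthogonal to every $U_i$ gives a range vector supported in $V(H)$, and so is zero. Thus $\dim U\le m$ and some $U_i$ is nonzero. By the previous paragraph, the vectors $u_v$ for $v\in V(H)$ are all nonzero. They form the required representation. ∎

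Deciding whether a graph has an orthogonal representation in $\mathbb R^3$ is NP-hard [14]. This gives the following.

**Corollary 5.2.** *It is NP-hard to decide whether $\mathrm r(G)=\delta^*(G)+1$.*

**Remark 5.1.** Neither restriction in the definition of $\mathcal B_{k,s}$ can be dropped.

(a) Let $k\ge5$. Glue two copies of $K_{k+1}$ along a triangle and cancel its edges. Proposition 5.4, with $m=2$ and $H$ edgeless on three vertices, gives $\mathrm r\le k$. So some lower limit on the size of the summands is needed. This graph has $\eta=k$ and lies in $\mathcal U_k$, so the bound $\kappa^++1$ is not always attained.

(b) Let $k\ge5$ be odd, and put $s=\lceil k/2\rceil+1$. Take the Cartesian product of $K_s$ with a large regular graph whose degree and connectivity are both $(k-1)/2$. The product is $k$-regular, and it is $k$-connected because connectivity is superadditive under Cartesian products [17]. Glue two copies along a $K_s$ and cancel its edges. The result has maximum degree $k$, and each component contains a vertex of degree $k-1$. Hence $\delta^*\le k-1$ and $\mathrm r\le k$. The limit $\lceil k/2\rceil$ on the order is therefore sharp for these $k$.

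## References

1. J. Agler, J. W. Helton, S. McCullough and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* **107** (1988) 101–149.
2. A. Y. Alfakih. Graph connectivity and universal rigidity of bar frameworks. arXiv:1407.2199.
3. E. Ben-David. Sharper lower and upper bounds for the Gaussian rank of a graph. arXiv:1406.4777. Journal version: *J. Multivariate Anal.* **139** (2015) 207–218.
4. D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. *Ann. Appl. Probab.* **34** (2024) 3288–3319. arXiv:2108.02185.
5. G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. *Discrete Comput. Geom.* **61** (2019) 303–324.
6. S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Statist.* **20** (1993) 263–270.
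7. R. Connelly. Combining globally rigid frameworks. arXiv:1101.2274.
8. R. Connelly, S. J. Gortler and L. Theran. General position stresses. arXiv:2305.12515.
9. A. P. Dempster. Covariance selection. *Biometrics* **28** (1972) 157–175.
10. D. Garamvölgyi. Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851.
11. E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli* **24** (2018) 386–407.
12. L. Lovász, M. Saks and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* **114/115** (1989) 439–454.
13. L. Lovász, M. Saks and A. Schrijver. A correction: orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* **313** (2000) 101–105.
14. R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* **16** (1996) 417–431.
15. K. Ratmanski. Universally rigid framework attachments. arXiv:1011.4094.
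16. B. Roycraft and B. Rajaratnam. Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528.
17. G. Sabidussi. Graphs with given group and given graph-theoretical properties. *Canad. J. Math.* **9** (1957) 515–525.
18. C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.* **40** (2012) 238–261.
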